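# Studentized Randomization Tests That Stay Exact Under Bounded Nulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized experiments are the standard way to learn whether an intervention helps. Each unit $i$ has features $x_i\in\mathbb R^d$ and an unobserved effect $\tau_i$. Two separate theories extend Fisher's randomization test to effects that vary across units. With an *effect-increasing* statistic, the test is valid in finite samples under the bounded null that every $\tau_i\le0$. With a *studentized* statistic, it is asymptotically valid under the weak null that the average effect is at most zero. The usual studentized statistics are not effect increasing, so analysts have had to choose. The choice matters: under the bounded null, the studentized test can reject with probability approaching one.

We give a tuning-free statistic with both guarantees. It trains a squared-hinge classifier to guess the assignment from the features, then measures how far the loss falls when the outcome is added with a nonnegative weight. For fixed $d$, its test is asymptotically identical to the studentized, regression-adjusted test. Under independent assignment, both guarantees persist whenever the largest leverage is $o(1/\log n)$, which permits $d=o(n/\log n)$.

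This range cannot be extended to $d\propto n$ without losing power. In a Gaussian model, we determine the best power of an effect-increasing test and attain it with support vector weights. It is strictly below that of least squares, and it collapses to the significance level beyond the perceptron capacity $d=n/2$.

## 1 Introduction

Clinical trials and online A/B tests assign treatment at random, and increasingly use learned features of each unit to reduce noise. Their analysts ask two kinds of question:

- Did the treatment help anyone?
- Did it help on average?

An answer to the first can be guaranteed at every sample size, with no assumptions on the outcomes. An answer to the second needs some regularity, since a single unobserved outcome can overturn an average. One would like a single test whose rejections are always trustworthy evidence for the first claim, and are also trustworthy evidence for the second in large, regular experiments. It should not pay for this with power.

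### 1.1 Randomization Tests

A randomization test compares an observed statistic with its values under fresh draws of the assignment. Every statistic gives a valid test of the *sharp* null that all effects are zero. Anything more depends on the statistic.

Caughey et al. [2023] handle the first question by requiring that the statistic never fall when a treated outcome rises or a control outcome drops. Wu and Ding [2021] and Zhao and Ding [2021] handle the second by dividing an estimate by its robust standard error. These requirements conflict, because raising a treated outcome can inflate the standard error faster than the estimate [Caughey et al., 2017, Luo et al., 2021]. Regression adjustment adds a second conflict, since it can weight some outcomes with the wrong sign.

Requiring both kinds of test to reject secures both guarantees, but inherits the power of the weaker test. To our knowledge, it has been open whether one statistic can provide both guarantees with the power of the studentized test.

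### 1.2 Our Contributions

We answer this question affirmatively by predicting the assignment from the outcome. If the outcome has a nonnegative weight in a margin classifier, then more favorable outcomes can only enlarge the margins. The resulting drop in training loss is therefore effect increasing. With the squared hinge loss, and as long as no margin overshoots its target, this drop is exactly the square of a studentized statistic (Theorem 1).

It remains to show that overshooting is rare. For fixed $d$ this is direct, and we recover the test of Zhao and Ding [2021] with the added finite-sample guarantee (Theorem 2). For growing $d$, we set the margin targets from the leverages, which removes the bias of regression adjustment. A self-bounding argument then controls all $n$ margins at once (Theorem 3).

When $d$ is proportional to $n$, the hinge becomes active and power is lost. We show that every effect-increasing test shares this loss. The best possible efficiency equals the squared hinge loss of a linear classifier trained on random labels (Theorem 4).

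## 2 Preliminaries

There are $n$ units with fixed features $x_i$, forming the rows of $X$, and fixed potential outcomes $Y_i(1),Y_i(0)$. The effects $\tau_i=Y_i(1)-Y_i(0)$ have average $\bar\tau$. An assignment $Z\in\{0,1\}^n$ is drawn from a known design, and we observe $Y_i=Y_i(Z_i)$. Fix $\alpha\in(0,1/2)$. We want one p-value $p$ for two tasks.

**Testing Bounded Effects.** *For every $n$ and all potential outcomes with $\max_i\tau_i\le0$, ensure $\mathbb P(p\le\alpha)\le\alpha$.*

**Testing Average Effects.** *For regular sequences of experiments with $\bar\tau\le0$, ensure $\limsup_n\mathbb P(p\le\alpha)\le\alpha$.*

A bound $\delta\ne0$ is tested by replacing $Y$ with $Y-\delta Z$. Let $q_i=\mathbb P(Z_i=1)\in(0,1)$ and
$$\xi_i=\frac{Z_i}{q_i}-\frac{1-Z_i}{1-q_i},$$
so that $\mathbb E\xi_i=0$ and $\mathbb E\xi_iY_i=\tau_i$. We also treat $\xi$ as a function of a generic assignment $z$. Products $\circ$, positive parts and inequalities between vectors are entrywise. Write $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $\zeta=\Phi^{-1}(1-\alpha)$.

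### 2.1 Effect-Increasing Statistics

Let $Z^*$ be an independent copy of $Z$, and let $\mathbb P^*$ average over $Z^*$ alone. The *reference distribution* of a statistic $T$ is the law of $T(Z^*,Y)$ under $\mathbb P^*$. Its p-value is
$$p_T=\mathbb P^*\big(T(Z^*,Y)\ge T(Z,Y)\big).$$

**Definition 1** (Effect Increasing). *$T$ is effect increasing if $T(z,y')\ge T(z,y)$ whenever $\xi\circ y'\ge\xi\circ y$.*

**Proposition 1** (Bounded Nulls). *If $T$ is effect increasing, then $p_T$ solves Testing Bounded Effects. [Caughey et al., 2023]*

*Proof.* Let $Y(z)$ be the outcomes under assignment $z$, and let $U(z)=T(z,Y(z))$. The null gives $Y_i(1)\le Y_i\le Y_i(0)$, so $T(z,Y)\ge U(z)$ for all $z$, with equality at $z=Z$. Hence $p_T\ge\mathbb P^*(U(Z^*)\ge U(Z))$. The right side is a valid p-value because $U$ is a fixed function. □

The same comparison covers the usual Monte Carlo p-value, which counts $Z$ among the draws.

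### 2.2 Studentized Statistics

Lin [2013] regresses $Y$ on centered features separately in each arm. The estimate $\hat\tau$ is the difference of the intercepts. It is linear in $Y$, say $\hat\tau=\sum_i\ell_iY_i$. With residuals $r$, its robust standard error is $\mathrm{se}=\|\ell\circ r\|$. Let $t_{\rm Lin}=\hat\tau/\mathrm{se}$. For $d=0$ this is the studentized difference in means.

The *classical conditions* are as follows:

- A uniformly random set of $n_1$ units is treated, $n_1/n$ has a limit in $(0,1)$, and $d$ is fixed.
- The first and second moments of $(x_i,Y_i(1),Y_i(0))$ over the units converge, and the fourth moments stay bounded.
- The limiting covariance of the features is nonsingular, and both potential outcomes have positive limiting residual variance after regression on the features.

**Proposition 2** (Weak Nulls). *Under the classical conditions, $(\hat\tau-\bar\tau)/\mathrm{se}$ converges in law to $N(0,\rho^2)$ with $\rho\le1$. The reference distribution of $t_{\rm Lin}$ converges to $N(0,1)$ in probability. [Wu and Ding, 2021, Zhao and Ding, 2021]*

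Outside these conditions, the studentized test can declare a benefit when nobody was helped.

**Proposition 3** (Failure of Studentization). *Fix $d=0$ and $n_1\ge2$. There are potential outcomes with all $\tau_i\le0$ for which $p_{t_{\rm Lin}}\to0$ in probability as $n\to\infty$.*

*Proof.* Let $m=\lceil\sqrt n\rceil$. For $i\le m$, set both outcomes to $-2n/m$. For $i>m$, set $Y_i(1)=0$ and $Y_i(0)=i/n$. With probability tending to one, none of the first $m$ units is treated. Then all treated outcomes are zero, the control mean is at most $-1$, and $\mathrm{se}^2=O(1/m)$. So the observed statistic diverges.

Under $Z^*$, the treated outcomes converge in law to $n_1$ independent uniform variables, whose sample variance is positive. The control mean stays bounded. Thus the reference distribution is tight. □

## 3 Related Work

**Heterogeneous effects.** Studentized permutation tests are developed by Janssen [1997] and Chung and Romano [2013]. The closest work to ours is Wu and Ding [2021] and Zhao and Ding [2021], along with the prepivoting method of Cohen and Fogarty [2022]. Their finite-sample guarantees concern sharp nulls, and their asymptotics fix $d$. Effect-increasing statistics originate with Rosenbaum [2002]. They underlie the bounded-null results of Caughey et al. [2017, 2023] and the recent extension by Chen [2026].

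**Nonnegative reweighting.** Keeping weights nonnegative is a known way to make a variance penalty monotone. It appears in empirical likelihood [Owen, 2001], monotone mean-variance preferences [Maccheroni et al., 2009], and $\chi^2$-robust learning [Namkoong and Duchi, 2017]. Section 4 uses the dual form of this idea. Nonnegative balancing weights are due to Zubizarreta [2015], among others, and Tarr and Imai [2021] obtain such weights from support vector machines.

**Predicting the assignment.** Robins et al. [1992] test for effects by adding the outcome to a model of treatment. Gagnon-Bartsch and Shem-Tov [2019] use classifiers inside permutation tests. Our choice of loss, sign constraint and margin scaling is what yields both guarantees.

**Many features.** The numerator in Theorem 3 is a leave-one-out estimator of the kind proposed by Wu and Gagnon-Bartsch [2018]. Lei and Ding [2021] and Lu et al. [2023] prove normal limits for debiased estimators with growing $d$, the latter allowing $d\propto n$. Their tests have no finite-sample guarantee. The threshold $d=n/2$ is that of Cover [1965], and Lemma 6 is a standard capacity calculation in the tradition of Gardner [1988]. Its role as a limit on testing power appears to be new.

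## 4 The Hinge Statistic

For each assignment $z$, choose a subspace $\mathcal F\subseteq\mathbb R^n$ and a target $c\in\mathbb R^n$. They may depend on $z$ and $X$, but not on the outcomes $y$. With $v=\xi\circ y$, define
$$L(\theta)=\min_{g\in\mathcal F}\|(c-g-\theta v)_+\|^2,\qquad T(z,y)=\sqrt{L(0)-\min_{\theta\ge0}L(\theta)}.\tag{1}$$
For example, when $\mathcal F=\{\xi\circ X\beta:\beta\in\mathbb R^d\}$, the objective is the squared hinge loss of the classifier $x_i^T\beta+\theta y_i$ on the labels $\xi_i$.

Let $M$ be the orthogonal projection onto $\mathcal F^\perp$. The least-squares counterpart of $T$ is the studentized statistic $t$ given by
$$a=Mc,\qquad e=Mv,\qquad N=a^Tv,\qquad D=\|e\|,\qquad t=N/D.\tag{2}$$

**Theorem 1** (Exactness and Agreement). *For every design and every choice of $\mathcal F$ and $c$, $p_T$ solves Testing Bounded Effects. If $D>0$ and $a\ge0$, then $T\ge t_+$, with equality whenever*
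$$t_+\|e\|_\infty\le D\min_ia_i.\tag{3}$$

```python
def hinge_statistic(M, c, v):
    L0 = nnls(-M, M @ c)[1] ** 2
    L1 = nnls(column_stack([-M, M @ v]), M @ c)[1] ** 2
    return sqrt(max(L0 - L1, 0))
```
Algorithm 1: Python code for (1). Since $\|u_+\|^2=\min_{s\ge0}\|u+s\|^2$, two nonnegative least-squares problems suffice.

**Lemma 1** (Inactive Hinge). *Suppose $(g,\theta)$ minimizes $\|c-g-\theta v\|^2$ over a convex set, and $c-g-\theta v\ge0$. Then it also minimizes $\|(c-g-\theta v)_+\|^2$ over that set, with the same value.*

*Proof.* Both objectives are convex and differentiable. They have the same value and gradient at this point, so the first-order optimality condition carries over. □

*Proof of Theorem 1.* $L(0)$ does not involve $y$. For $\theta\ge0$, $L(\theta)$ is nonincreasing in each $v_i$. So $T$ is effect increasing, and Proposition 1 applies.

Removing the hinge from $L$ gives
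$$Q(\theta)=\|a-\theta e\|^2=\|a\|^2-2\theta N+\theta^2D^2\ \ge\ L(\theta).$$
Over $\theta\ge0$, $Q$ is minimized at $\hat\theta=t_+/D$, where $Q(0)-Q(\hat\theta)=t_+^2$. If $a\ge0$, Lemma 1 gives $L(0)=Q(0)$, so $T\ge t_+$. Under (3), $a-\hat\theta e\ge0$. Lemma 1 then also gives $\min_{\theta\ge0}L(\theta)=Q(\hat\theta)$. □

## 5 Tests of the Average Effect

This section gives two choices of $(\mathcal F,c)$. Both are exact under bounded nulls by Theorem 1, whether or not the assumptions below hold.

**Theorem 2** (Few Features). *Assume the classical conditions and center the features. Let $c=\mathbf 1$. Let $\mathcal F$ be spanned by $\xi$ and the products of each feature with $z$ and with $\mathbf 1-z$. Then*
$$\min(p_T,\tfrac12)-\min(p_{t_{\rm Lin}},\tfrac12)\to0\quad\text{in probability.}$$
*In particular, $p_T$ solves Testing Average Effects.*

No null hypothesis is assumed in this limit, so it also transfers the asymptotic power of the studentized test.

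For the next result, let $h$ be the largest diagonal entry of the projection onto the columns of $X$. Let $\beta^\circ$ attain
$$V=\min_\beta\ \mathbb E\sum_i\xi_i^2(Y_i-x_i^T\beta)^2.$$
Put $\varepsilon_i=Y_i-x_i^T\beta^\circ$ and $\bar\varepsilon_i=\max_{z\in\{0,1\}}|Y_i(z)-x_i^T\beta^\circ|$. Note that $\sum_i\bar\varepsilon_i^2\le V$.

**Theorem 3** (Many Features). *Let the $Z_i$ be independent, with $q_i\in[\eta,1-\eta]$ for a fixed $\eta>0$. Assume $h\log n\to0$, $V>0$ and $\max_i\bar\varepsilon_i^2/V\to0$. Let $\mathcal F=\{\xi\circ X\beta\}$ and $c_i=1/M_{ii}$, taking $c_i=1$ if $M_{ii}=0$. Then*
$$\min(p_T,\tfrac12)=\bar\Phi(t_+)+o_P(1),\qquad t=\frac{\sum_i\xi_i\varepsilon_i}{\sqrt V}+o_P(1).$$
*In particular, $p_T$ solves Testing Average Effects.*

For each fixed $\beta$, the sum $\sum_i\xi_i(Y_i-x_i^T\beta)$ is unbiased for $n\bar\tau$. Its variance is smallest at $\beta^\circ$, where it equals $V-\sum_i\tau_i^2$. Thus the test behaves as if the best linear adjustment were known in advance. Its denominator is conservative when effects vary, and more so than Lin's when the features explain that variation.

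Both proofs verify the following condition.

**Definition 2** (Diffuseness). *A sequence of random pairs $(z,y)$ is diffuse if $\|a-\mathbf 1\|_\infty\to0$ and $\|e\|_\infty/D\to0$ in probability. The ratio is read as $1$ when $D=0$.*

**Lemma 2** (Transfer). *Suppose $(Z,Y)$ and $(Z^*,Y)$ are diffuse, and the reference distribution of $t$ converges to $N(0,1)$ in probability. Then $\min(p_T,\frac12)=\bar\Phi(t_+)+o_P(1)$.*

*Proof.* By Theorem 1, with probability tending to one, either $T=t_+$ or both exceed $D\min_ia_i/\|e\|_\infty$. This quantity diverges, so $\bar\Phi(T)=\bar\Phi(t_+)+o_P(1)$.

At $(Z^*,Y)$, the statistic $t$ is bounded in probability, so there $T=t_+$ with probability tending to one. Hence
$$\sup_{k>0}\big|\mathbb P^*(T(Z^*,Y)\ge k)-\bar\Phi(k)\big|=o_P(1).$$
If the observed $T$ is positive, take $k=T$. Otherwise $p_T=1$, and $\min(p_T,\frac12)=\bar\Phi(0)$. □

### 5.1 Few Features

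*Proof of Theorem 2.* Write $q=n_1/n$. The space $\mathcal F+\operatorname{span}(\mathbf 1)$ consists of the vectors that are affine in $x_i$ within each arm. Since $\xi$ is constant on each arm, the residual of $v$ on this space is $\xi\circ r$.

Let $\hat\mu_1,\hat\mu_0$ be the two intercepts. The intercept part of the fitted vector equals $\hat\mu_1/q$ on treated units and $-\hat\mu_0/(1-q)$ on controls. This is $\hat\tau\mathbf 1+((1-q)\hat\mu_1+q\hat\mu_0)\xi$. Applying $M$ gives the orthogonal decomposition
$$e=\hat\tau a+\xi\circ r.$$
Therefore $N=\hat\tau\|a\|^2$, and Lin's weights are $\ell=a\circ\xi/\|a\|^2$. It follows that
$$t_{\rm Lin}=\frac N{\|a\circ\xi\circ r\|},\qquad t=\frac N{\sqrt{\|\xi\circ r\|^2+N^2/\|a\|^2}},\qquad\frac{\|e\|_\infty}D\le\frac{\|a\|_\infty}{\|a\|}+\frac{\|\xi\circ r\|_\infty}{\|\xi\circ r\|}.\tag{4}$$

Bounded fourth moments make all features and outcomes $O(n^{1/4})$. By Chebyshev's inequality, the first two moments in each arm are within $O_P(n^{-1/2})$ of their values over all units. This has two consequences.

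First, the Gram matrix of the spanning vectors of $\mathcal F$, divided by $n$, has a nonsingular limit. Their inner products with $\mathbf 1$ are $O_P(\sqrt n)$. So the projection of $\mathbf 1$ onto $\mathcal F$ has coefficients $O_P(n^{-1/2})$, and $\|a-\mathbf 1\|_\infty=O_P(n^{-1/4})$.

Second, the regression coefficients are $O_P(1)$, so $\|r\|_\infty=O_P(n^{1/4})$. Meanwhile $\|r\|^2/n$ has a positive limit. By (4), $(Z,Y)$ is diffuse.

The same argument applies to $(Z^*,Y)$, with the observed outcomes as the population. Their fourth moments are bounded. Their residual variance is at least the observed $\|r\|^2/n$, because one pooled regression fits no better than two separate ones.

For both pairs, (4) and $\|a-\mathbf 1\|_\infty\to0$ give $\bar\Phi(t)=\bar\Phi(t_{\rm Lin})+o_P(1)$. Proposition 2 and Lemma 2 finish the proof. □

### 5.2 Many Features

Take the columns of $X$ to be orthonormal, so that $\|x_i\|^2\le h$. Below, $C$ denotes constants depending only on $\eta$, and $n$ is large. Define
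$$\Gamma=\sum_i\xi_i^2x_ix_i^T,\qquad P=X\Gamma^{-1}X^T,\qquad f=P(\xi\circ c).$$
Since $1\le\xi_i^2\le\eta^{-2}$, every assignment satisfies
$$\|Pu\|\le\|X^Tu\|,\qquad|P_{ij}|\le h,\qquad\sum_jP_{ij}^2\le h.$$
In particular, the symmetric matrix with entries $P_{ij}^2$ has operator norm at most $h$. Also $M=I-\operatorname{diag}(\xi)P\operatorname{diag}(\xi)$, so
$$c_i=(1-\xi_i^2P_{ii})^{-1}=1+O(h),\qquad a=c-\xi\circ f.$$

The targets $c_i$ convert fitted quantities into leave-one-out ones. Let the subscript $-j$ omit unit $j$, and let $\hat\beta$ be the least-squares fit of $Y$ with weights $\xi_i^2$. The Sherman–Morrison formula gives
$$f=\sum_j\xi_jX\Gamma_{-j}^{-1}x_j,\qquad N=\sum_j\xi_j(Y_j-x_j^T\hat\beta_{-j}).$$
By independence, $\mathbb Ef=0$ and $\mathbb EN=n\bar\tau$.

Let $\Delta_kF$ be the change in $F$ when $Z_k$ is flipped. We use the moment inequality of Boucheron et al. [2005], which implies
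$$\|F-\mathbb EF\|_{L^m}\le C\sqrt m\,\Big\|\big(\textstyle\sum_k(\Delta_kF)^2\big)^{1/2}\Big\|_{L^m}\qquad(m\ge2).\tag{5}$$

**Lemma 3** (One Flip). *For every assignment and every $u\in\mathbb R^n$,*
$$\sum_k(u^T\Delta_kf)^2\le C(1+\|f\|_\infty)^2\|Pu\|^2.$$

*Proof.* Let primes denote values after flipping $Z_k$, and put $\delta=\xi_k'^2-\xi_k^2$. Then
$$P'_{ij}=P_{ij}-\frac{\delta P_{ik}P_{kj}}{1+\delta P_{kk}}.$$
Hence $|c_j'-c_j|\le CP_{jk}^2$ for $j\ne k$. With $s=Pu$, we also get $|(P'u)_j|\le|s_j|+C|s_k|$ for every $j$.

Subtracting the normal equations for $f$ and $f'$ gives $f'-f=P'w$. Here $w$ is $\xi'\circ c'-\xi\circ c$ with $\delta f_k$ subtracted from coordinate $k$. So $|w_k|\le C(1+|f_k|)$, and $|w_j|\le CP_{jk}^2$ for $j\neq k$. Therefore
$$|u^T\Delta_kf|\le C(1+|f_k|)|s_k|+C\sum_jP_{jk}^2|s_j|.$$
Square and sum over $k$, using the operator norm bound on $(P_{jk}^2)$. □

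This lemma bounds the fluctuations of $f$ in terms of $f$ itself. Since the factor in front is small, that is enough.

**Lemma 4** (Small Margins). *For $m=\log n$, the $L^m$ norm of $\|f\|_\infty$ is at most $C\sqrt{h\log n}$.*

*Proof.* Call this norm $K$. It is finite because there are finitely many assignments. Take $u$ to be the $i$th coordinate vector in Lemma 3, so that $\|Pu\|^2\le h$. Since $\mathbb Ef_i=0$, inequality (5) gives $\|f_i\|_{L^m}\le C\sqrt{mh}\,(1+K)$. Thus
$$K\le n^{1/m}\max_i\|f_i\|_{L^m}\le C\sqrt{h\log n}\,(1+K).$$
The coefficient tends to zero, so we may rearrange. □

**Lemma 5** (Oracle Expansion). *We have $N=\sum_i\xi_i\varepsilon_i+o_P(\sqrt V)$, $D^2=V(1+o_P(1))$ and $\|e\|_\infty=o_P(\sqrt V)$. The rates depend on the outcomes only through $\max_i\bar\varepsilon_i^2/V$.*

*Proof.* Put $u_i=\xi_i^2\varepsilon_i$. The definition of $\beta^\circ$ gives $\mathbb EX^Tu=0$. So $X^Tu=\sum_ix_i(u_i-\mathbb Eu_i)$ is a sum of independent centered vectors with norms at most $C\sqrt h\,\bar\varepsilon_i$. Hence
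$$\mathbb E\|X^Tu\|^4\le C(hV)^2.\tag{6}$$

Since $a\perp\xi\circ X\beta^\circ$, the remainder is
$$R=N-\sum_i\xi_i\varepsilon_i=\sum_i(c_i-1)\xi_i\varepsilon_i-u^Tf,$$
and it has mean zero. Flipping $Z_k$ changes the first sum on the right by at most $Ch\bar\varepsilon_k+C\sum_jP_{jk}^2\bar\varepsilon_j$. It changes $u^Tf$ by $u^T\Delta_kf+(u_k'-u_k)f_k'$. Lemma 3 with a coordinate vector gives $|f'_k|\le C(\sqrt h+\|f\|_\infty)$. Applying Lemma 3 to $u$ as well,
$$\sum_k(\Delta_kR)^2\le C(h+\|f\|_\infty^2)V+C(1+\|f\|_\infty)^2\|X^Tu\|^2.$$
Now (5) with $m=2$, Lemma 4, (6) and Cauchy–Schwarz give $\mathbb ER^2\le CVh\log n$.

Finally, $e=\xi\circ(\varepsilon-Pu)$, and $\|Pu\|=O_P(\sqrt{hV})$ by (6). This bounds $\|e\|_\infty$. The sum $\sum_i\xi_i^2\varepsilon_i^2$ has mean $V$ and variance at most $CV\max_i\bar\varepsilon_i^2$, which gives the claim about $D$. □

*Proof of Theorem 3.* Lemmas 4 and 5 give the expansion of $t$ and show that $(Z,Y)$ is diffuse.

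The pair $(Z^*,Y)$ is an experiment in which both potential outcomes equal the observed $Y$. Let $V^*$ and $\varepsilon^*$ be its versions of $V$ and $\varepsilon$. They come from regressing $Y$, or equivalently $\varepsilon$, on $X$ with weights $\mathbb E\xi_i^2\in[1,\eta^{-2}]$. Thus
$$V^*\ge\eta^2D^2,\qquad\|\varepsilon^*\|_\infty\le\max_i\bar\varepsilon_i+C\sqrt{hV}.$$
So $\|\varepsilon^*\|_\infty^2/V^*=o_P(1)$, and Lemmas 4 and 5 apply conditionally on $Y$. In particular, $(Z^*,Y)$ is diffuse.

The sum $\sum_i\xi_i^*\varepsilon_i^*$ has mean zero and variance exactly $V^*$. By the Berry–Esseen theorem, the reference distribution of $t$ tends to $N(0,1)$. Lemma 2 gives the expansion of $p_T$.

Lastly, $\sum_i(\xi_i\varepsilon_i-\tau_i)/\sqrt V$ has independent, centered, uniformly small terms and variance at most one. Every subsequential limit is therefore $N(0,\rho^2)$ with $\rho\le1$. When $\bar\tau\le0$, this gives $\limsup\mathbb P(p_T\le\alpha)\le\alpha$. □

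## 6 The Price of Proportionally Many Features

Let $X$ and $\epsilon\in\mathbb R^n$ have independent standard normal entries, and let $S=2Z-\mathbf 1$ be independent uniform signs. Consider
$$Y=X\beta+\frac\tau2S+\sigma\epsilon.\tag{7}$$
Unless stated otherwise, power is evaluated at $\tau=2\mu\sigma/\sqrt n$ for fixed $\mu,\sigma>0$.

If $d\log n=o(n)$, then $h=O_P((d+\log n)/n)$, $V=4\sigma^2n(1+o_P(1))$ and $\max_i\bar\varepsilon_i^2=O_P(\log n)$. Theorem 3 gives limiting power $\Phi(\mu-\zeta)$, which is optimal even when $\beta$ is known.

If instead $d/n\to\gamma\in(0,1)$, the least-squares $t$-test has limiting power $\Phi(\mu\sqrt{1-\gamma}-\zeta)$. For effect-increasing tests, $1-\gamma$ is replaced by
$$\mathcal E(\gamma)=\inf_{r\ge0}\Big(\sqrt{\mathbb E(1+rG)_+^2}-r\sqrt\gamma\Big)_+^2,\qquad G\sim N(0,1).$$
Without the inner positive part, the infimum would be $1-\gamma$, attained at some $r>0$. So $\mathcal E(\gamma)<1-\gamma$. The square root of the expectation is convex in $r$, with asymptote $r/\sqrt2+1/\sqrt\pi$. Hence $\mathcal E(\gamma)$ decreases to $1/\pi$ as $\gamma\uparrow1/2$, and is zero for $\gamma>1/2$.

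Call a statistic *invariant* if adding $X\beta$ to $y$ never changes it. Call it *pivotal* if, under $\tau=0$, its randomization test agrees with $1\{T>k_n\}$ with probability tending to one, for some constants $k_n$. This is the property that studentization is designed to provide.

For a sign vector $s=2z-\mathbf 1$, let $\hat\beta(s)$ minimize $\|(\mathbf 1-s\circ X\beta)_+\|^2$, choosing the least norm among minimizers. Its signed support vector weights are
$$b(s)=s\circ(\mathbf 1-s\circ X\hat\beta(s))_+.$$
Optimality gives $X^Tb=0$, and consequently $s^Tb=\|b\|^2$. So $T_{\rm sv}=b^Ty/\|b\|$, read as zero when $b=0$, is invariant and effect increasing.

**Theorem 4** (Power Envelope). *In model (7), let $d/n\to\gamma\in(0,1)$ with $\gamma\ne1/2$.*

1. *Let $\varphi(z,y)\in[0,1]$ be effect-increasing tests, which may depend on $X$, with size at most $\alpha+o(1)$ uniformly in $\beta$. Then*
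$$\limsup_n\ \inf_\beta\ \mathbb E\varphi\le\Phi\big(\mu\sqrt{\mathcal E(\gamma)}-\zeta\big).$$
*The same bound holds for the randomization test of any invariant, pivotal, effect-increasing statistic.*
2. *If $\gamma<1/2$, then $T_{\rm sv}$ is pivotal and its randomization test attains this bound.*
3. *If $\gamma>1/2$, the randomization test of any invariant, effect-increasing statistic has power at most $\alpha+o(1)$, however large $\tau$ is.*

### 6.1 Fitting Random Labels

**Proposition 4** (Gaussian Min-Max). *Let $A\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ have independent standard normal entries. For compact sets $\mathcal B,\mathcal U$ and continuous $\psi$, put*
$$\Psi=\min_{\beta\in\mathcal B}\max_{u\in\mathcal U}\,\big[u^TA\beta+\psi(\beta,u)\big],\qquad\Psi'=\min_{\beta\in\mathcal B}\max_{u\in\mathcal U}\,\big[\|\beta\|g^Tu+\|u\|\beta^Tg'+\psi(\beta,u)\big].$$
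*Then $\mathbb P(\Psi<k)\le2\mathbb P(\Psi'\le k)$ for all $k$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Psi>k)\le2\mathbb P(\Psi'\ge k)$. [Gordon, 1988, Thrampoulidis et al., 2015]*

**Lemma 6** (Capacity). *$\|b(S)\|^2/n\to\mathcal E(\gamma)$ in probability.*

*Proof.* By Cover [1965], the probability that $S\circ X\beta>0$ for some $\beta$ equals $\mathbb P(\mathrm{Bin}(n-1,\frac12)<d)$. For $\gamma>1/2$ this tends to one, and on this event $b=0$.

Now let $\gamma<1/2$. The matrix $A=\operatorname{diag}(S)X$ is standard Gaussian. Let $\mathcal U$ be the nonnegative part of the unit ball. Apply Proposition 4 with $\mathcal B$ the unit sphere and $\psi=0$. Then $\Psi'\ge\|g_+\|-\|g'\|$, which concentrates at $\sqrt n(\sqrt{1/2}-\sqrt\gamma)$. So for some $\kappa>0$, with probability $1-e^{-\Omega(n)}$,
$$\|(A\beta)_+\|\ge\kappa\sqrt n\,\|\beta\|\quad\text{for all }\beta.\tag{8}$$
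Since $\beta=0$ has loss $n$, every minimizer then has norm at most $1/\kappa$.

Next let $\mathcal B$ be the ball of a fixed radius $R\ge1/\kappa$, and let $\psi=\mathbf 1^Tu$. On the event (8), $\Psi=\|b\|$. Provided some $g_i>0$,
$$\Psi'=\min_{0\le r\le R}\big(\|(\mathbf 1+rg)_+\|-r\|g'\|\big)_+.$$
The law of large numbers holds uniformly over $r\le R$. So $\Psi'/\sqrt n\to\sqrt{\mathcal E(\gamma)}$ once $R$ is large enough, and Proposition 4 transfers this limit to $\Psi$. □

To calibrate $T_{\rm sv}$, we also need different random labelings of the same features to produce nearly orthogonal weights.

**Lemma 7** (No Preferred Direction). *If $\gamma<1/2$ and $S'$ is an independent copy of $S$, then $b(S)^Tb(S')=o_P(n)$.*

*Proof.* We first bound the fitted values. Under (8), $b\ne0$. Since $X^Tb=0$ and the rows of $X$ are in general position, the rows with $b_i\neq0$ span $\mathbb R^d$. The loss is therefore strictly convex near $\hat\beta$, and the minimizer is unique. By a union bound, with probability tending to one the same holds after deleting any one row $i$, and each resulting minimizer $\hat\beta_{-i}$ has norm $O(1)$.

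Let $A_i=S_ix_i$. If $A_i^T\hat\beta\ge1$, then row $i$ contributes no gradient, so $\hat\beta=\hat\beta_{-i}$. Otherwise $A_i^T\hat\beta_{-i}\le A_i^T\hat\beta<1$, because including a row cannot increase its own loss. In either case,
$$|A_i^T\hat\beta|\le\max(1,|A_i^T\hat\beta_{-i}|).$$
Call $s$ *good* if $\|X\hat\beta(s)\|_\infty\le\log n$. Since $A_i$ is independent of $\hat\beta_{-i}$, Gaussian tail bounds show that $S$ is good with probability tending to one. We may therefore fix $X$ such that a $1-o(1)$ fraction of all sign vectors are good.

Next we compare good $s,s'$ at Hamming distance $k$. Let $f,f'$ be their fitted vectors, and let $B_s(f)=s\circ(\mathbf 1-s\circ f)_+$. Each coordinate of $B_s$ is nonincreasing and 1-Lipschitz. Also $B_s(f)=b(s)$ and $B_{s'}(f')=b(s')$ are both orthogonal to $f-f'$. Thus
$$\|B_s(f)-B_s(f')\|^2\le\langle B_s(f')-B_s(f),f-f'\rangle=\langle B_s(f')-B_{s'}(f'),f-f'\rangle.$$
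The vector $B_s(f')-B_{s'}(f')$ has at most $k$ nonzero entries, each $O(\log n)$. It follows that
$$\|b(s)-b(s')\|=O(\sqrt k\log n).\tag{9}$$

Finally, fix a unit vector $u$. The good set is symmetric and $b(-s)=-b(s)$. So at least a third of all sign vectors are good and satisfy $u^Tb(s)\le0$. By concentration on the cube, all but an $o(1)$ fraction lie within Hamming distance $n^{2/3}$ of that set. Apply (9), and repeat the argument for $-u$. This gives $|u^Tb(S)|=O(n^{1/3}\log n)$ with probability $1-o(1)$, at a rate that does not depend on $u$. Take $u$ parallel to $b(S')$, whose norm is at most $\sqrt n$. □

### 6.2 From Training Loss to Power

*Proof of Theorem 4.* For part 1, decompose
$$S=b+X\hat\beta-S\circ(S\circ X\hat\beta-\mathbf 1)_+.$$
Dropping the last term raises treated outcomes and lowers control outcomes. Hence
$$\varphi(Z,Y)\le\varphi\Big(Z,\ X\big(\beta+\tfrac\tau2\hat\beta\big)+\tfrac\tau2b+\sigma\epsilon\Big).$$
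Average over an independent $\beta\sim N(0,\lambda I)$. Given $(X,S)$, the shift by $\tau\hat\beta/2$ changes the law of $\beta$ by a total variation distance that vanishes as $\lambda\to\infty$. For each $n$, a large enough $\lambda$ therefore gives
$$\inf_\beta\mathbb E\varphi\le\mathbb E\varphi\big(Z,X\beta+\tfrac\tau2b+\sigma\epsilon\big)+1/n.$$

Let $\alpha'$ be the size of $\varphi$ conditional on $(X,S,\beta)$, so that $\mathbb E\alpha'\le\alpha+o(1)$. By the Neyman–Pearson lemma, the last expectation is at most
$$\mathbb E\,\Phi\big(\Phi^{-1}(\alpha')+\mu\|b\|/\sqrt n\big).$$
Lemma 6 replaces $\|b\|/\sqrt n$ by $\sqrt{\mathcal E(\gamma)}$ at cost $o(1)$. The resulting function of $\alpha'$ is increasing and concave, so Jensen's inequality gives the bound.

For an invariant, pivotal statistic, apply this bound to $1\{T>k_n\}$. The log likelihood ratio between the alternative and $\tau=0$ is $N(-\mu^2/2,\mu^2)$ under the null. By contiguity, this threshold test agrees with the randomization test under the alternative as well.

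For part 2, first let $\tau=0$. Evaluate $T_{\rm sv}$ at two independent redraws of the assignment. Given these and $X$, the two values are centered and jointly Gaussian. By Lemmas 6 and 7, their covariance matrix tends to $\sigma^2I$.

The reference distribution function at $k$ thus has mean tending to $\Phi(k/\sigma)$ and second moment tending to $\Phi(k/\sigma)^2$. So it converges in probability, as in Hoeffding [1952]. Hence $T_{\rm sv}$ is pivotal with $k_n=\sigma\zeta$. Under the alternative, $T_{\rm sv}/\sigma$ is conditionally $N(\mu\|b\|/\sqrt n,1)$ whenever $b\neq0$. Lemma 6 and contiguity give the stated power.

For part 3, suppose $s\circ X\beta>0$ for some $\beta$. Adding a large multiple of $X\beta$ to any $y$ makes it more favorable than any given $y'$. An invariant, effect-increasing $T$ therefore satisfies $T(z,y)=T(z,0)$ for all $y$ at such an assignment.

Let $\nu$ be the fraction of assignments that are not separable in this way. When $Z$ is separable, $p_T$ is within $\nu$ of the p-value of the fixed function $z\mapsto T(z,0)$. So the rejection probability is at most $\alpha+2\mathbb E\nu$, and $\mathbb E\nu\to0$ by Cover's formula. □

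## 7 Conclusion

One randomization test can be exact under bounded nulls, asymptotically valid under weak nulls, and as powerful as the studentized test. Studentization costs nothing asymptotically, and neither does adjustment for $o(n/\log n)$ features of comparable leverage. With proportionally many Gaussian features, the cost of being effect increasing is set by how well a margin classifier fits random labels.

Several questions remain. Theorem 3 assumes independent assignments and leaves a logarithmic gap below the proportional regime. Within that regime, we have not shown that $T_{\rm sv}$ is valid under weak nulls. Finally, Theorem 4 limits effect-increasing methods only. A test that achieves exactness under bounded nulls in some other way might recover the power of least squares.
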